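\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\def\Hat{\widehat}
\def\la{\langle}
\def\ra{\rangle}
\def\ve{\varepsilon}
\def\B{\mathbb B}
\def\R{\mathbb R}
\def\ox{\bar{x}}
\def\O{\Omega}
\def\h{\hfill\square}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf A Short Proof of the Subgradient Estimate\\ for Minimal Time Functions without Calmness}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
{\small\noindent{\bf Abstract.} Nam and Cuong proved that suitably normalized $\ve$-normals to an enlargement of the target set are approximate Fr\'echet subgradients of the minimal time function, even if this function is not calm. We give a short proof directly from the definitions, in which no calmness-type estimate has to be established first. The argument yields the best possible constant. We also derive the consequences for Fr\'echet and limiting subgradients.\\[1ex]
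{\bf Key words.} minimal time function, $\ve$-normal, $\ve$-Fr\'echet subgradient, limiting subgradient, calmness.\\
{\bf AMS subject classifications.} 49J52, 49J53, 90C31}

\section{Introduction}

A recurring task in variational analysis is to recover the subgradients of a nonsmooth function from the normals to its sublevel sets. The model case is the distance function; see \cite{BT,M}. More generally, for a nonempty closed target $\O$ in a normed space $X$ and a nonempty closed bounded convex set of velocities $F$, one considers the \emph{minimal time function}
\begin{equation}\label{mt}
T_\O^F(x):=\inf\big\{t\ge 0\;\big|\;(x+tF)\cap\O\ne\emptyset\big\},\quad x\in X.
\end{equation}
When $0$ is interior to $F$, this function is Lipschitz, and its subgradients were computed in \cite{CW,HN}. Without interiority, Jiang and He \cite{JH} obtained formulas at points $\ox\notin\O$ under \emph{calmness}, which means that $|T_\O^F(x)-T_\O^F(\ox)|=O(\|x-\ox\|)$ as $x\to\ox$. Mordukhovich and Nam \cite{MN} used the same assumption to pass from $\ve$-normals to approximate subgradients. It was removed by Sun and He \cite{SH} for $\ve=0$, and by Nam and Cuong \cite[Theorem~5.2]{NC} for $\ve>0$. Extensions of \eqref{mt} to target functions and to collections of velocity sets are studied in \cite{IT,NQ}.

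The purpose of this paper is to simplify the proof of the theorem of Nam and Cuong. Their proof refers to \cite{SH} for $\ve=0$ and to \cite{MN} for points with $T_\O^F(x)\ge T_\O^F(\ox)$. Each remaining point $x$ is moved backward for a time close to $T_\O^F(\ox)-T_\O^F(x)$. The difficulty is that this time is not known to be small, so one-sided calmness is proved first, by an intermediate value argument along a ray. We move $x$ instead for a time read off from the subgradient inequality being tested. That time is $O(\|x-\ox\|)$ by its definition. The preliminary step thus disappears, and a single estimate covers all points and all admissible $\ve$.

Both ingredients have precedents. Moving a point forward or backward into a sublevel set is the method of \cite{MN,NC}, and of \cite[Theorem~3.3]{N2} for differential inclusions. The choice of time adapts the classical way of passing from $\ve$-normals to an epigraph to approximate subgradients \cite[Theorem~1.86]{M}; compare also the argument at points of $\O$ in \cite[Proposition~4.2]{MN}. The underlying link between normals to sublevel sets and normals to the epigraph appears, for exact normals in $\R^n$, in \cite{N1,N2}, where it is deduced from the subdifferential formulas. Our contribution is to combine these ideas so that calmness never enters, and to show that the resulting constant is optimal.

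Section~3 contains the main proof. Section~4 applies the theorem to limiting subgradients and corrects one hypothesis of \cite[Theorem~5.4]{NC}.

In what follows $X$ is a real normed space with dual $X^*$, the sets $\O$ and $F$ are as above, and $F\ne\{0\}$. We write $\B(x;\delta)$ for the closed ball with center $x$ and radius $\delta$, and abbreviate
\[
T:=T_\O^F,\qquad M:=\|F\|=\sup\{\|q\|\;|\;q\in F\}\in(0,\infty).
\]

\section{Preliminaries}

This section fixes the notation, which agrees with \cite{MN,NC}. Let $\ve\ge0$. The \emph{$\ve$-Fr\'echet subdifferential} of $T$ at a point $\ox$ with $T(\ox)<\infty$ is
\[
\Hat\partial_\ve T(\ox):=\Big\{x^*\in X^*\;\Big|\;\liminf_{x\to\ox}\frac{T(x)-T(\ox)-\la x^*,x-\ox\ra}{\|x-\ox\|}\ge-\ve\Big\}.
\]
The set $\Hat N_\ve(\ox;A)$ of \emph{$\ve$-normals} to $A\subset X$ at $\ox\in A$ consists of those $x^*\in X^*$ such that, for each $\eta>\ve$,
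\[
\la x^*,y-\ox\ra\le\eta\|y-\ox\|\quad\text{for all $y\in A$ sufficiently close to }\ox.
\]
The subscript is omitted when $\ve=0$.

The \emph{limiting normal cone} $N(\ox;A)$ consists of the weak$^*$ limits of sequences $x_k^*\in\Hat N_{\ve_k}(x_k;A)$ with $x_k\in A$, $x_k\to\ox$, and $\ve_k\to0$. The \emph{one-sided limiting subdifferential} $\partial_\ge T(\ox)$ consists of the weak$^*$ limits of sequences $x_k^*\in\Hat\partial_{\ve_k}T(x_k)$ with $x_k\to\ox$, $T(x_k)\to T(\ox)$, $T(x_k)\ge T(\ox)$, and $\ve_k\to0$.

We also use the enlargements $\O_r:=\{x\in X\;|\;T(x)\le r\}$, the support function $\sigma_F(x^*):=\sup_{q\in F}\la x^*,q\ra$, and the sets
\begin{gather*}
S_\ve^*:=\big\{x^*\in X^*\;\big|\;|\sigma_F(-x^*)-1|\le\ve M\big\},\qquad S^*:=S^*_0,\\
C^*:=\big\{x^*\in X^*\;\big|\;\sigma_F(-x^*)\le1\big\}.
\end{gather*}

\section{$\ve$-Fr\'echet Subgradients of Minimal Time Functions}

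In this section we prove the theorem of Nam and Cuong with an explicit constant, and then show that the constant cannot be lowered.

\begin{Theorem}\label{main}
Let $\ox\notin\O$ with $r:=T(\ox)<\infty$, and let $\ve\ge0$ satisfy $2\ve M<1$. Then every $x^*\in\Hat N_\ve(\ox;\O_r)\cap S^*_\ve$ belongs to $\Hat\partial_{\ell\ve}T(\ox)$, where
\[
\ell:=\frac{1+2M\|x^*\|}{1-2\ve M}.
\]
\end{Theorem}
{\bf Proof.} It suffices to show that every $c\ge0$ with $x^*\notin\Hat\partial_cT(\ox)$ satisfies $c\le\ell\ve$. Fix such a $c$ and any $\eta>\ve$. By the assumptions on $x^*$, there are $q\in F$ with $\la-x^*,q\ra\ge1-\eta M$ and $\delta>0$ with
\begin{equation}\label{normal}
\la x^*,y-\ox\ra\le\eta\|y-\ox\|\quad\text{for all }y\in\O_r\cap\B(\ox;\delta).
\end{equation}
Since $x^*\notin\Hat\partial_cT(\ox)$, there are points $x\ne\ox$ arbitrarily close to $\ox$ such that
\[
T(x)<r+s,\quad\text{where }s:=\la x^*,x-\ox\ra-c\|x-\ox\|.
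\]
As $|s|\le(\|x^*\|+c)\|x-\ox\|$, we can fix one of them with $\|x-\ox\|+M|s|\le\delta$. Choose $t\in[0,r+s)$ and $f\in F$ with $x+tf\in\O$, and put
\[
y:=\begin{cases}x+sq&\text{if }s<0,\\ x+\min\{s,t\}f&\text{if }s\ge0.\end{cases}
\]
In the first case $x+tf=y+|s|q+tf\in y+(t-s)F$ by the convexity of $F$. In the second case $x+tf=y+\max\{t-s,0\}f$. Since $t-s<r$, we get $y\in\O_r$ in both. The bounds $\la-x^*,q\ra\ge1-\eta M$ and $\la-x^*,f\ra\le1+\eta M$, used in the respective cases, give
\[
\la x^*,x-y\ra\le s+\eta M|s|.
\]
Moreover, $\|y-\ox\|\le\|x-\ox\|+M|s|\le\delta$, so \eqref{normal} applies and
\begin{align*}
c\|x-\ox\|&=\la x^*,y-\ox\ra+\la x^*,x-y\ra-s\\
&\le\eta\|x-\ox\|+2\eta M|s|\le\eta\big(1+2M(\|x^*\|+c)\big)\|x-\ox\|.
\end{align*}
Dividing by $\|x-\ox\|$ and letting $\eta\downarrow\ve$, we obtain $c(1-2\ve M)\le\ve(1+2M\|x^*\|)$, that is, $c\le\ell\ve$. $\h$

\begin{Remark}{\rm
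The conclusion of \cite[Theorem~5.2]{NC} is that $x^*\in\Hat\partial_{(1+2\kappa M)\ve}T(\ox)$ for some $\kappa>\|x^*\|$. Since
\[
\ell=1+2\kappa_0M\quad\text{with}\quad\kappa_0:=\frac{\|x^*\|+\ve}{1-2\ve M}=\|x^*\|+\ell\ve,
\]
Theorem~\ref{main} gives this conclusion for every $\kappa>\kappa_0$. That includes all the values of $\kappa$ constructed in \cite{NC}. For the same $\kappa$, the estimate $T(\ox)-T(x)\le\kappa\|x-\ox\|$ near $\ox$, which is the main step there, is now an immediate consequence of the theorem.}
\end{Remark}

Neither the constant $\ell$ nor the condition $2\ve M<1$ can be improved.

\begin{Example}{\rm
Equip $X=\R^2$ with the norm $|u|+|v|$, whose dual is the maximum norm. Let $F=\{(0,-1)\}$ and $\O=\{(u,v)\;|\;v\le g(u)\}$, where $g$ is continuous and $g(0)=0$. Then $M=1$ and $T(u,v)=\max\{v-g(u),0\}$. Take $\ox=(0,1)$, so that $r=1$.

{\bf (i)} Given $0<\ve<1/2$ and $a\ge1-\ve$, let $x^*=(-a,1-\ve)$. Then $\|x^*\|=a$ and $x^*\in S_\ve^*$. Let $g(u)=\kappa_0u$ with $\kappa_0=(a+\ve)/(1-2\ve)$. The set $\O_1$ is a half-plane with outer normal $\nabla T(\ox)=(-\kappa_0,1)$, and therefore
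\[
x^*=(1-2\ve)\nabla T(\ox)+(\ve,\ve)\in\Hat N_\ve(\ox;\O_1).
\]
However, $x^*\in\Hat\partial_cT(\ox)$ requires $c\ge\|x^*-\nabla T(\ox)\|\ge\kappa_0-a=\ell\ve$.

{\bf (ii)} Let $\ve=1/2$, $x^*=(0,1/2)$, and $g(u)=\sqrt{|u|}$. Then $x^*\in S^*_\ve$, and $x^*\in\Hat N_\ve(\ox;\O_1)$ because $\|x^*\|=\ve$. Since $T(u,1)=1-\sqrt{|u|}$ for $|u|\le1$, the set $\Hat\partial_cT(\ox)$ is empty for every $c\ge0$.}
\end{Example}

For the applications we need the easy converse of Theorem~\ref{main}. It is known from \cite[Section~4]{MN}, and we include a proof. Note that the identity $\tau F+tF=(\tau+t)F$ for $\tau,t\ge0$ gives
\begin{equation}\label{shift}
T(x-\tau q)\le T(x)+\tau\quad\text{for all }x\in X,\ q\in F,\ \tau\ge0.
\end{equation}
Also, $T(x)\ge{\rm dist}(x;\O)/M>0$ whenever $x\notin\O$.

\begin{Proposition}\label{conv}
If $\ox\notin\O$ and $r:=T(\ox)<\infty$, then $\Hat\partial_\ve T(\ox)\subset\Hat N_\ve(\ox;\O_r)\cap S_\ve^*$ for all $\ve\ge0$.
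\end{Proposition}
{\bf Proof.} Let $x^*\in\Hat\partial_\ve T(\ox)$ and $\eta>\ve$. For all $h$ of sufficiently small norm,
\[
\la x^*,h\ra\le T(\ox+h)-r+\eta\|h\|.
\]
Taking $\ox+h\in\O_r$ shows that $x^*\in\Hat N_\ve(\ox;\O_r)$. Let $\tau\in(0,r)$ be small. Taking $h=-\tau q$ with $q\in F$ and using \eqref{shift} gives $\sigma_F(-x^*)\le1+\eta M$. Next choose $t\in[r,r+\tau^2]$ and $f\in F$ with $\ox+tf\in\O$. Then $T(\ox+\tau f)\le t-\tau$, so $h=\tau f$ gives $\sigma_F(-x^*)\ge1-\tau-\eta M$. It remains to let $\tau\downarrow0$ and $\eta\downarrow\ve$. $\h$

\medskip
With $\ve=0$, Theorem~\ref{main} and Proposition~\ref{conv} give the formula of Sun and He \cite{SH}, stated also in \cite[Corollary~5.3]{NC}.

\begin{Corollary}
If $\ox\notin\O$ and $r:=T(\ox)<\infty$, then $\Hat\partial T(\ox)=\Hat N(\ox;\O_r)\cap S^*$.
\end{Corollary}

\section{Limiting Subgradients of Minimal Time Functions}

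In this section we pass to the limit in Theorem~\ref{main}. Part (i) below is the inclusion proved in \cite[Theorem~5.4]{NC}, here without the continuity of $T$. Part (ii) is essentially the upper estimate of \cite[Theorem~6.5]{MN}, and we prove it by the method of \cite[Theorem~4.3]{MN}.

Part (ii) uses Ekeland's principle \cite{E} in the following form. If $\varphi$ is a continuous function on a complete metric space $(E,d)$ and $\varphi(w)\le\inf_E\varphi+\eta\lambda$ with $\eta,\lambda>0$, then some $v\in E$ with $d(v,w)\le\lambda$ minimizes $\varphi+\eta\,d(\cdot,v)$ over $E$.

\begin{Theorem}\label{lim}
Let $X$ be a Banach space, and let $\ox\notin\O$ with $r:=T(\ox)<\infty$.\\[1ex]
{\rm\bf (i)} If $x^*\in N(\ox;\O_r)\cap S^*$ and $\sigma_F$ is sequentially weak$^*$ continuous at $-x^*$, then $x^*\in\partial_\ge T(\ox)$.\\
{\rm\bf (ii)} If $T$ is continuous around $\ox$, then $\partial_\ge T(\ox)\subset N(\ox;\O_r)\cap C^*$.\\
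{\rm\bf (iii)} If $T$ is continuous around $\ox$ and $\sigma_F$ is sequentially weak$^*$ continuous at each point of $-[N(\ox;\O_r)\cap C^*]$, then
\begin{equation}\label{eq}
\partial_\ge T(\ox)=N(\ox;\O_r)\cap S^*.
\end{equation}
\end{Theorem}
{\bf Proof.} (i) Take $x_k^*\in\Hat N_{\ve_k}(x_k;\O_r)$ as in the definition of $x^*\in N(\ox;\O_r)$. Then $\sigma_F(-x_k^*)\to1$. After enlarging the null sequence $\ve_k$ and discarding finitely many terms, we have $x_k^*\in S^*_{\ve_k}$ and $2\ve_kM<1$.

If $T(x_k)<r$, then \eqref{shift} gives $x_k-\tau F\subset\O_r$ for small $\tau>0$. This forces $\sigma_F(-x_k^*)\le\ve_kM<1-\ve_kM$, a contradiction. Thus $T(x_k)=r$, and Theorem~\ref{main} gives $x_k^*\in\Hat\partial_{\ell_k\ve_k}T(x_k)$. The constants $\ell_k$ are bounded by the uniform boundedness principle, so $x^*\in\partial_\ge T(\ox)$.

(ii) Take $x_k^*\in\Hat\partial_{\ve_k}T(x_k)$ as in the definition of $x^*\in\partial_\ge T(\ox)$. By Proposition~\ref{conv}, $\sigma_F(-x_k^*)\to1$. Since $\sigma_F$ is weak$^*$ lower semicontinuous, $x^*\in C^*$. Put $r_k:=T(x_k)\ge r$ and $\eta_k:=\ve_k+1/k$, and choose $\delta_k\in(0,1/k)$ with
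\begin{equation}\label{sub}
\la x_k^*,h\ra\le T(x_k+h)-r_k+\eta_k\|h\|\quad\text{whenever }\|h\|\le2\delta_k.
\end{equation}
Pick $t_k\in[r_k,r_k+\eta_k\delta_k]$ and $f_k\in F$ with $x_k+t_kf_k\in\O$. The points $w_k:=x_k+(t_k-r)f_k$ lie in $\O_r$ and tend to $\ox$. Hence $E_k:=\O_r\cap\B(w_k;2\delta_k)$ is closed for large $k$. For $y\in E_k$, inequality \eqref{shift} gives $T(x_k+y-w_k)\le t_k$, so by \eqref{sub},
\[
\varphi_k(y):=\eta_k\|y-w_k\|-\la x_k^*,y-w_k\ra\ge-\eta_k\delta_k.
\]
As $\varphi_k(w_k)=0$, Ekeland's principle provides $v_k\in E_k$ with $\|v_k-w_k\|\le\delta_k$ that minimizes $\varphi_k+\eta_k\|\cdot-v_k\|$ over $E_k$. By the triangle inequality, $\la x_k^*,y-v_k\ra\le2\eta_k\|y-v_k\|$ for all $y\in\O_r\cap\B(v_k;\delta_k)$. Thus $x_k^*\in\Hat N_{2\eta_k}(v_k;\O_r)$ with $v_k\to\ox$, and $x^*\in N(\ox;\O_r)$.

(iii) In the proof of (ii), continuity at $-x^*$ now gives $\sigma_F(-x^*)=1$. This proves ``$\subset$''. The opposite inclusion follows from (i), since $S^*\subset C^*$. $\h$

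\medskip
In \cite[Theorem~5.4]{NC}, equality \eqref{eq} is stated with $S^*$ in place of $C^*$ in the continuity assumption on $\sigma_F$. By (i), that is enough for ``$\supset$'', which is the inclusion where calmness was an issue. Our last example shows that it is not enough for ``$\subset$''.

\begin{Example}{\rm
Let $X$ be a Hilbert space with orthonormal basis $(e_n)_{n\ge1}$, let $F=\B(0;1)$, and let $\O$ consist of the points $a_n:=(1+1/n)e_n$. Then $T$ is the distance to $\O$. Take $\ox=0$, so that $r=1$. Near $e_n/n$ we have $T=\|\cdot-a_n\|$. Thus $T(e_n/n)=1$, and $\nabla T(e_n/n)=-e_n$ tends weakly to $0$. Hence $0\in\partial_\ge T(0)$, and \eqref{eq} fails.

We claim that $N(0;\O_1)=\{0\}$, so that the continuity assumption with $S^*$ holds vacuously. Since $\|x-a_n\|^2\to1+\|x\|^2$ for each $x$, we have $\O_1=\{0\}\cup\bigcup_n\B(a_n;1)$. Let $x^*\in\Hat N_\ve(x;\O_1)$.

If $x\in\B(a_n;1)$, then $n\ge1/\|x\|$ and $x^*$ is an $\ve$-normal to this ball. So $x^*$ lies within $\ve$ of $\lambda(x-a_n)$ for some $\lambda\in[0,\|x^*\|+\ve]$. Here $x-a_n$ tends weakly to $0$ as $x\to0$.

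If $x=0$, take any unit vector $v$ and $\tau\in(0,1)$. Then $\tau v+\tau^2e_n\in\O_1$ for large $n$, because $\|\tau v+\tau^2e_n-a_n\|^2\to1-\tau^2+\tau^4<1$. Letting $\tau\downarrow0$ gives $\la x^*,v\ra\le\ve$, and so $\|x^*\|\le\ve$.

Since weakly convergent sequences are bounded, the two cases prove the claim.}
\end{Example}

\end{document}
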